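# Stationary behaviour of queueing-inventory systems with different priorities: a root formula and the limits of closed forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the queueing-inventory system of Otten and Daduna. It has two unbounded priority queues, lost sales and base stock level $b$, and it admits ordinary customers only with probability $p$ when stock is low. For every ergodic system we express the stationary distribution through the zeros of two polynomials, of degrees $d=\lceil 3b/2\rceil-1$ and $d+1$. If $p=1$ or $b=2$, all stationary probabilities are therefore expressible by radicals. We then prove matching lower bounds for every $p<1$ and almost all ergodic rates. If $b\ge3$, the stationary distribution is not expressible by radicals. If $b\ge4$, neither is the stock-out probability, even when equations of degree less than $d$ may be solved as well. Its algebraic degree over the field of the rates is exactly $\binom db$, which grows exponentially in $b$.

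*MSC 2010 Subject Classification:* 60K25; 90B22; 90B05; 12F10

*Keywords:* queueing-inventory systems, priority customers, stock rationing, stationary distribution, Galois group

## 1 Introduction

Otten and Daduna [OD22] proposed a system in which one exponential server works for two unbounded queues under preemptive priority. Every service uses up one item from an inventory with base stock level $b$. Demand is lost during stock-outs. The stock is also rationed: when at most $s$ items are left, an ordinary customer is admitted only with probability $p$.

They gave a condition for ergodicity, found several partial balance relations, and solved the model for zero service times. For positive service times they left an explicit stationary distribution as an open problem. Their throughput formulas still contain unknown inventory probabilities.

This article determines how explicit a solution can be. We derive a formula that needs the zeros of two polynomials, and we show that these zeros cannot in general be avoided. The outcome does not depend on $s$:

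| | Complete stationary distribution | Stock-out probability |
|---|---|---|
| $p=1$ | by radicals | rational (known) |
| $p<1,\ b=2$ | by radicals | rational |
| $p<1,\ b=3$ | not by radicals | by radicals |
| $p<1,\ b\ge4$ | not by radicals | not by radicals |

The positive entries hold for all ergodic rates. The negative entries hold for Lebesgue-almost all ergodic rates and, if $p$ is rational, for a proportion tending to one of the ergodic integer rates.

Section 2 reviews earlier work, and Section 3 sets up the model and the two polynomials. Section 4.1 contains the formula. The lower bound is stated in Section 4.2, and its proof is completed in Section 4.3. Section 5 works out an example with $b=4$, and Section 6 concludes.

## 2 Related literature and own contributions

*Literature on queueing-inventory systems* is surveyed in [SAM23]. Product forms under lost sales go back to Schwarz and coauthors [SSD+06]. Otten, Krenzler, Daduna and Kruse [OKDK20] characterise product form for a large class of queues in a random environment. For $p=1$ their result gives the joint law of the total queue length and the inventory, but not the split into classes. Rationing with zero service times leads to finite Markov processes, see [Iso15] and [OD22, Section 5]. We know of no earlier determination of the complete stationary distribution in [OD22], even for $p=1$.

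The total queue and the outstanding orders form a tandem system with feedback admission control. For unlimited buffers, Leskelä [Les06] studied the stability of such systems, and Leskelä and Resing [LR07] gave a numerical method.

*Literature on root methods* supplies the tools for our formula. These are quasi-birth-and-death (QBD) processes [Neu81], spectral expansion [MC95], zeros of determinants in preemptive priority queues [GHT92], and contour integrals of inverse matrix polynomials [GLR82].

*The non-existence of closed forms* has been proved in other settings. Etessami and Yannakakis [EY09] construct recursive Markov chains whose termination probabilities are not expressible by radicals. Gamarnik [Gam02] proves undecidability results for the stationary probabilities of general constrained random walks. In both cases the process is designed for the purpose, whereas here it is given and has only four rates. We take the use of Galois groups for lower bounds from Bajaj [Baj88] and from Bannister and coauthors [BDEG14], who also allow equations of bounded degree. Computing a Galois group from transitivity and local transpositions follows Harris [Har79].

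**Our main contributions** are a formula for the stationary distribution of every ergodic system (Theorem 3) and a proof that it is algebraically optimal for $p<1$ and almost all ergodic rates (Theorem 5). For these rates we also find all linear relations, over the field of the rates, among the inventory probabilities. This shows exactly how far the partial balance approach of [OD22] can be pushed for the inventory.

**Notations and Conventions:**

- Vectors are rows, except for the column $\mathbf 1$ of ones and right null vectors.
- $\oint$ denotes $\frac1{2\pi i}$ times the integral over the positively oriented unit circle.
- A zero of a polynomial is *inner* if its modulus is less than $1$, and *outer* if its modulus exceeds $1$.
- $\mathfrak S_n$ and $\mathfrak A_n$ are the symmetric and alternating groups.
- Throughout, $m:=\lceil b/2\rceil-1$ and $d:=b+m$.

## 3 Description of the model

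Fix integers $0<s<b$ and $p\in[0,1]$. Put $p_k=p$ for $k\le s$ and $p_k=1$ for $k>s$. The *rates* $\omega=(\lambda_1,\lambda_2,\mu,\nu)\in(0,\infty)^4$ are the two arrival rates, the service rate and the replenishment rate. The process $Z=(X_1,X_2,Y)$ records the priority queue, the ordinary queue and the stock on hand. Its state space is $\mathbb N_0^2\times\{0,\dots,b\}$, and from $(n_1,n_2,k)$ it jumps to

$$
\begin{array}{ll}
(n_1+1,n_2,k)&\text{at rate }\lambda_1 1_{\{k>0\}},\\
(n_1,n_2+1,k)&\text{at rate }p_k\lambda_2 1_{\{k>0\}},\\
(n_1-1,n_2,k-1)&\text{at rate }\mu 1_{\{n_1>0,\,k>0\}},\\
(n_1,n_2-1,k-1)&\text{at rate }\mu 1_{\{n_1=0,\,n_2>0,\,k>0\}},\\
(n_1,n_2,k+1)&\text{at rate }\nu 1_{\{k<b\}}.
\end{array}
$$

The process is irreducible, and it is ergodic if $\lambda_1+\lambda_2<\mu$ [OD22, Theorem 2]. For any ergodic $Z$ we write $\pi$ for the stationary distribution, $(X_1,X_2,Y)$ for a vector with law $\pi$, and $N=X_1+X_2$.

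**The balance equations.** At $k=0$ they read

$$
\nu\pi(n_1,n_2,0)=\mu\pi(n_1+1,n_2,1)+\mu 1_{\{n_1=0\}}\pi(0,n_2+1,1).\tag{1}
$$

It therefore suffices to find the vector

$$
F(x,y)=\Big(\sum_{n_1,n_2}\pi(n_1,n_2,k)x^{n_1}y^{n_2}\Big)_{k=1,\dots,b}.
$$

Put $e=F(0,0)$. Let $U$ and $D$ be the $b\times b$ stochastic matrices of the maps $k\mapsto\min(k+1,b)$ and $k\mapsto\max(k-1,1)$. Set

$$
\Pi=\operatorname{diag}(p_1,\dots,p_b),\qquad A=\lambda_1I+\lambda_2\Pi,\qquad B=\nu(U-I)-A,
$$

$$
M(x,y)=x\big[\lambda_1(x-1)I+\lambda_2(y-1)\Pi+\nu(U-I)\big]+\mu(D-xI).
$$

Insert (1) into the other balance equations and sum. For $|x|\le1$ and $0<|y|\le1$ this gives

$$
F(x,y)M(x,y)=\mu\Big(1-\frac xy\Big)F(0,y)D+\mu\frac xy\,e(D-yI).\tag{2}
$$

On the diagonal we write $\hat M(x)=M(x,x)=x^2A+xB+\mu(D-xI)$. Then

$$
F(x,x)\hat M(x)=\mu e(D-xI).\tag{3}
$$

These are the balance equations of the process $\hat Z$ obtained by watching $(N,Y)$ only while $Y>0$. It is an irreducible QBD with upward block $A$ and downward block $\mu D$, and it is ergodic when $Z$ is.

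**Two polynomials.** Put

$$
t_k=\lambda_1(1-x)+p_k\lambda_2(1-y)+\mu+\nu,\qquad w=\frac{\mu\nu}x,\qquad T(t)=\begin{pmatrix}t&-w\\1&0\end{pmatrix}.
$$

The matrix $-M(x,y)/x$ is tridiagonal. Its diagonal entries are $t_k-\frac\mu x1_{\{k=1\}}-\nu1_{\{k=b\}}$, and its off-diagonal entries are $-\nu$ above and $-\mu/x$ below. By the three-term recursion for minors, its determinant is

$$
\Delta(x,y)=(1,-\nu)\,S\,(1,1/\nu)^{\top},\qquad S=T(t_b)^{b-s}\,T(t_1)^s.\tag{4}
$$

Expanding the determinant shows that $x^{m+1}\Delta(x,y)$ is a polynomial. Its value at $x=y=0$ is $-\mu(-\mu\nu)^m$ for odd $b$. For even $b$ it is that number times $\sum_{k\text{ even}}(A_{kk}+\mu+\nu)$. Moreover $\Delta(1,1)=0$, because $\hat M(1)\mathbf 1=0$. Hence

$$
\Phi(x):=\frac{x^{m+1}\Delta(x,x)}{x-1},\qquad \Psi(x):=x^{m+1}\Delta(x,0)
$$

are polynomials of degrees $d$ and $d+1$ that do not vanish at $0$. They satisfy

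$$
\det\hat M(x)=\pm x^{\lfloor b/2\rfloor}(x-1)\Phi(x),\qquad \det M(x,0)=\pm x^{\lfloor b/2\rfloor}\Psi(x).\tag{5}
$$

The Cayley–Hamilton theorem gives the Chebyshev formula

$$
T(t)^n=q_n(t)T(t)-wq_{n-1}(t)I,\qquad q_n(t)=\prod_{j=1}^{n-1}\Big(t-2\sqrt w\cos\frac{j\pi}n\Big),\quad q_0=0.\tag{6}
$$

Suppose that $t_1=t_b=t$, as happens when $p=1$ or $\lambda_2=0$. Then (4) and (6) give $\Delta=(t-\nu-w/\nu)\,q_b(t)$, that is,

$$
x^{m+1}\Delta=\big(x(t-\nu)-\mu\big)\prod_{1\le j\le b/2}C_j,\qquad 
C_j=\begin{cases}xt^2-4\mu\nu\cos^2(j\pi/b),&j<b/2,\\ t,&j=b/2.\end{cases}\tag{7}
$$

**Definition 1.** Let $\mathbb F$ be a countable subfield of $\mathbb C$ containing $p$, and let $\mathbb K=\mathbb F(\lambda_1,\lambda_2,\mu,\nu)$. A number is *$n$-expressible* if it lies in a field reached from $\mathbb K$ in finitely many steps of the following kind: adjoin all zeros of a binomial $x^j-a$, or of a polynomial of degree at most $n$, over the current field. For $n\le4$ this is the same as being *expressible by radicals*.

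The field $\mathbb F$ holds the constants that a formula may use. Any given formula uses only finitely many constants, so countability is no restriction.

## 4 Stationary behaviour

### 4.1 A root formula

We first locate the zeros of the two polynomials.

**Lemma 1.** *Let $Z$ be ergodic. Then $\Phi$ has $m$ inner and $b$ outer zeros, and $\Psi$ has $m+1$ inner and $b$ outer zeros. The matrix $M(x,y)$ is invertible for $|x|=1>|y|$.*

*Proof.* For $|y|<1$ write $M(x,y)=-xC(I-W(x))$, where

$$
C=(\lambda_1+\mu+\nu)I+\lambda_2(1-y)\Pi,\qquad W(x)=C^{-1}(\lambda_1xI+\nu U+\mu D/x).
$$

On $|x|=1$ the entries of $W(x)$ are bounded in modulus by those of an irreducible substochastic matrix whose last row sum is less than $1$. So $W(x)$ has spectral radius less than $1$. For $0\le\tau\le1$, the polynomials $\det(-xC(I-\tau W(x)))$ therefore have no zeros on the circle. They all have the same number of inner zeros, which for $\tau=0$ is $b$. With (5), this proves the claims on $M$ and $\Psi$.

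For $\hat M$ use the same representation with $C=A+(\mu+\nu)I$ and $W(x)=C^{-1}(xA+\nu U+\mu D/x)$. Let $\theta$ be the stationary vector of the generator $\nu(U-I)+\mu(D-I)$. An irreducible QBD with irreducible phase generator is positive recurrent only if its mean drift is negative [Neu81, Theorem 3.1.1]. Applied to $\hat Z$, this says $\theta A\mathbf 1<\mu$. The Perron root $\chi(r)$ of $W(r)$ thus satisfies

$$
\chi(1)=1,\qquad \chi'(1)=\frac{\theta A\mathbf 1-\mu}{\theta C\mathbf 1}<0 .
$$

So $1$ is a simple zero of $\det\hat M$. The homotopy on $|x|=r$, for $r>1$ arbitrarily close to $1$, shows that $\det\hat M$ has exactly $b$ zeros in the closed unit disc.

If $|x|=1$ and $x\ne1$, then $|A_{kk}(1-x)+\mu+\nu|>\mu+\nu$ for all $k$. Looking at an entry of maximal modulus shows that $\hat M(x)$ has no non-zero right null vector. Now apply (5). ∎

We use a standard fact. If $G$ is a bounded subgenerator and $\varphi$ is summable with $\varphi G=0$, then $\varphi=\varphi\exp(tG)$. Letting $t\to\infty$ and using dominated convergence gives:

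**(S)** If killing can be reached from every state, then $\varphi=0$. If $G$ is an ergodic generator, then $\varphi$ is a multiple of its stationary distribution.

**Lemma 2.** *Let $M_*(x)$ be $\hat M(x)$, or $M(x,y)$ with $0<y<1$. Let $\varphi(x)$ be a rational vector function without poles on the unit circle. If $\varphi M_*$ is a polynomial and $\oint\varphi\,dx=0$, then $\varphi$ has no poles in the unit disc.*

*Proof.* Write $M_*=x^2A_++xA_0+A_-$. These are the blocks of a QBD, possibly with killing. Expand $\varphi=\sum_{n\in\mathbb Z}\varphi_nx^n$ on the circle, so that $\varphi_{-1}=0$. The coefficient of $x^{n+1}$ in $\varphi M_*$ is

$$
\varphi_{n-1}A_++\varphi_nA_0+\varphi_{n+1}A_-,
$$

and it vanishes for $n\le-2$. So $(\varphi_n)_{n\le-2}$ is a summable null vector for the QBD killed on entering level $-1$. By (S) it is zero. ∎

Define $R(x)=(xA+B)\hat M(x)^{-1}$. The columns of the adjugate of $\hat M(1)$ are multiples of $\mathbf 1$, and $(A+B)\mathbf 1=0$. The factor $x-1$ in (5) therefore cancels:

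$$
x^{\lfloor b/2\rfloor}\Phi(x)R(x)\ \text{ is a polynomial in $x$ and $\omega$.}\tag{8}
$$

For ergodic $Z$ we can thus define

$$
J=\oint R(x)\,dx,\qquad H_j(y)=\oint x^jM(x,y)^{-1}dx\quad(j=0,1,\ |y|<1).
$$

Both are finite sums of residues. We also define linear forms in $c\in\mathbb C^b$ by

$$
(\gamma_1,\dots,\gamma_b)=c-cR(1),\qquad \gamma_0=\frac\mu\nu(\gamma_1-c_1),\qquad \Sigma_k=\gamma_0+\dots+\gamma_k .
$$

**Theorem 3.** *Let $Z$ be ergodic.*

*(a) The vector $e$ is the unique solution of $eJ=0$, $\Sigma_b(e)=1$. Moreover $F(x,x)=e-x\,eR(x)$ and $P(Y=k)=\gamma_k(e)$.*

*(b) As an identity of meromorphic functions on $|x|<1$, $|y|<1$,*

$$
F(x,y)=\mu\,e\,(D-yI)\,\big(H_1(y)-xH_0(y)\big)\big(H_1(y)-yH_0(y)\big)^{-1}M(x,y)^{-1}.\tag{9}
$$

*Proof.* (a) Since $\mu(D-xI)=\hat M(x)-x(xA+B)$, equation (3) gives the formula for $F(x,x)$. Together with (1) this yields $P(Y=k)=\gamma_k(e)$. The function $eR(x)=(e-F(x,x))/x$ has no poles in the disc, so $eJ=0$.

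Conversely, let $cJ=0$. By Lemma 2, the function $g(x)=c-x\,cR(x)$ is a power series with summable coefficients and constant term $c$. It satisfies $g\hat M=\mu c(D-xI)$, so its coefficients solve the balance equations of $\hat Z$. By (S), $c$ is a multiple of $e$.

(b) Take $0<y<1$ with $\det\hat M(y)\ne0$. We claim that $H_1-yH_0$ is invertible. Suppose that $c(H_1-yH_0)=0$. By Lemma 2, $\varphi(x)=(x-y)\,cM(x,y)^{-1}$ has no poles in the closed disc. At $x=y$ we get $\varphi(y)\hat M(y)=0$, so $\varphi(y)=0$.

Hence $cM(x,y)^{-1}=\sum_{n\ge0}\psi_nx^n$ with summable coefficients. Multiply by $M(x,y)$ and compare the coefficients of $x,x^2,\dots$. This shows that $(\psi_n)$ is a null vector for the QBD killed below level $0$. By (S) we get $\psi=0$, and so $c=0$.

Now multiply (2) by $M(x,y)^{-1}$ and integrate over $|x|=1$. The left side integrates to zero, which gives

$$
F(0,y)D\,(H_1-yH_0)=e(D-yI)H_1 .
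$$

Solving for $F(0,y)D$ and substituting into (2) gives (9) for these $y$. The general case follows by analytic continuation. ∎

Let $\mathbb K_\Phi$ be the field generated over $\mathbb K$ by the elementary symmetric functions of the inner zeros of $\Phi$. Define $\mathbb K_\Psi$ in the same way.

**Corollary 4.** *Let $Z$ be ergodic. The entries of $e$ and all $P(Y=k)$ lie in $\mathbb K_\Phi$, and all $\pi(z)$ lie in $\mathbb K_\Phi\mathbb K_\Psi$. In particular, the former are $d$-expressible and the latter are $(d+1)$-expressible. All $\pi(z)$ are expressible by radicals if $p=1$ or $b=2$, and all $P(Y=k)$ are if $b\le3$.*

*Proof.* Consider a rational function over some field. Suppose its denominator splits over that field into a factor with only inner zeros and a factor with only outer zeros. By partial fractions, its integral $\oint$ lies in the field.

By (8), $J$ therefore has entries in $\mathbb K_\Phi$, and by Theorem 3(a) so does $e$. The Taylor coefficients of $H_j(y)$ are integrals of rational functions whose denominators divide powers of $x\Psi(x)$. They therefore lie in $\mathbb K_\Psi$.

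Now expand (9) as a Laurent series in $y$. Each coefficient is a rational function of $x$ over $\mathbb K_\Phi\mathbb K_\Psi$, with denominator dividing a power of $x\Psi(x)$. With (1), this proves the claim on $\pi$.

If $p=1$, then (7) splits $\Phi$ and $\Psi$ into factors of degree at most $3$, and $\cos(j\pi/b)$ is expressible by radicals. If $b=2$, then $d+1=3$. If $b=3$, then $d=4$. ∎

### 4.2 Optimality of the formula

Our main result says that Corollary 4 cannot be improved when the stock is rationed.

**Theorem 5.** *Let $p<1$, let $Z$ be ergodic, and let the four rates be algebraically independent over $\mathbb F$.*

*(a) If $b\ge3$, then each $P(Y\le k)$ with $0\le k<b$ generates $\mathbb K_\Phi$ and has degree $\binom dm$ over $\mathbb K$. If $b\ge4$, none of these numbers is $(d-1)$-expressible.*

*(b) The numbers $\pi(z)$ together generate $\mathbb K_\Phi\mathbb K_\Psi$, which has degree $\binom dm\binom{d+1}{m+1}$ over $\mathbb K$. If $b\ge3$, some $\pi(z)$ is not $d$-expressible.*

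*(c) The homogeneous $\mathbb K$-linear relations among $P(Y=0),\dots,P(Y=b)$ form a space of dimension exactly $\lfloor b/2\rfloor+1$.*

*If $p<1$ is rational and $\mathbb F=\mathbb Q$, then (a)–(c) also hold for all ergodic $\omega\in\{1,\dots,L\}^4$, with $O(L^{7/2}\log L)$ exceptions. The implied constant depends on $b$, $s$ and $p$.*

Algebraic independence fails only on a Lebesgue null set. So for $p<1$ and $b\ge4$, no formula in radicals gives the stock-out probability on any set of rates of positive measure. The same holds for the priority throughput $\lambda_1P(Y>0)$ and the total throughput $\nu P(Y<b)$. In the integer statement, at least $L\binom L3$ of the vectors are ergodic.

The degree $\binom dm=\binom db$ has order $(27/4)^{b/2}/\sqrt b$. It equals $5$ for $b=4$, $1001$ for $b=10$, and $10\,015\,005$ for $b=20$.

The proof of Theorem 5 is completed in Section 4.3. In the rest of this section we compute two Galois groups, treating the rates as complex variables.

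**Lemma 6.** *For fixed $p<1$, the polynomials $\Phi$ and $\Psi$ are irreducible over $\mathbb C(\omega)$.*

*Proof.* Put $y=x$ or $y=0$, and write $u=t_1$, $v=t_b$. Since $v-u=(1-p)\lambda_2(1-y)$, the substitution $(\lambda_1,\lambda_2,\mu)\mapsto(u,v,w)$ is invertible once $x$, $x-1$ and $\nu$ are inverted. In this localised ring, $\Phi$ or $\Psi$ respectively is a unit multiple of

$$
\nu\Delta=S_{12}+\nu(S_{11}-S_{22})-\nu^2S_{21},\qquad S_{ij}\in\mathbb C[u,v,w].\tag{10}
$$

Neither $\Phi$ nor $\Psi$ is divisible by $x$ or $x-1$, by the value at $0$ and Lemma 1. By Gauss's lemma it suffices to show that (10) is irreducible in $\mathbb C[u,v,w,\nu]$.

▸ First, (10) is not a product of two factors of degree one in $\nu$. Indeed, at $u=v=t$ it becomes $-q_b(t)(\nu^2-t\nu+w)$, which is an irreducible quadratic over $\mathbb C(t,w)$.

▸ Second, the three coefficients in (10) have no non-constant common factor. They are homogeneous if $u,v$ have weight $1$ and $w$ has weight $2$. Also $w$ does not divide $S_{21}$, which equals $u^sv^{b-s-1}$ at $w=0$. A non-constant common factor would therefore remain non-constant at $w=1$. So $S$ would be a scalar matrix for $w=1$ and infinitely many pairs $(u,v)$.

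At such a pair, $T(u)^s$ is a multiple of $T(v)^{s-b}$, so it commutes with $T(v)$. The matrices $T(u)$ and $T(v)$ commute only if $u=v$. By (6), either $u=v$ or $q_s(u)=0$. In the first case $T(u)^b$ is scalar, so $q_b(u)=0$. In the second case $T(u)^s$ is scalar, hence so is $T(v)^{b-s}$, and $q_{b-s}(v)=0$. Both cases allow only finitely many pairs, a contradiction. ∎

**Proposition 7.** *For fixed $p<1$, the Galois groups of $\Phi$ and $\Psi$ over $\mathbb C(\omega)$ are $\mathfrak S_d$ and $\mathfrak S_{d+1}$.*

*Proof.* Let $\Theta$ be $\Phi$ (with $y=x$) or $\Psi$ (with $y=0$), and let $n$ be its degree. Let $\mathcal U\subset\mathbb C^4$ be the set of rates at which $\Theta$ has $n$ distinct zeros. The Galois group $G$ equals the monodromy group of the zeros over $\mathcal U$ [Har79]. It is transitive by Lemma 6.

▸ *The hyperplane $\lambda_2=0$.* Here $t=\lambda_1(1-x)+\mu+\nu$, and (7) gives

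$$
\Phi=(\mu-\lambda_1x)\prod_jC_j,\qquad \Psi=(x-1)\Phi .
$$

Each $C_j$ is irreducible over $\mathbb C(\lambda_1,\mu,\nu)$. To see this for a cubic, invert $x-1$, which does not divide it, and use $t$ as a variable in place of $\lambda_1$.

The factors are distinct, so $\mathcal U_0=\mathcal U\cap\{\lambda_2=0\}$ is dense in the hyperplane and connected. Take the base point in $\mathcal U_0$. Loops in $\mathcal U_0$ fix the zero $\xi_*=\mu/\lambda_1$ and act transitively on the zeros of each $C_j$.

▸ *Collisions.* Let $1\le j\le b/2$ with $b\nmid js$. Put $\zeta=\exp(2\pi ij/b)$ and consider the rates $\omega_j=(1,0,\mu,\zeta)$. At $x=\xi_*=\mu$ we have $t=1+\zeta$ and $t^2=4\zeta\cos^2(j\pi/b)$. Thus $\xi_*$ is a zero of $C_j$.

We choose $\mu\notin\{0,1\}$ so that this is the only coincidence among the zeros of $\Theta$. Only finitely many values of $\mu$ are excluded, for three reasons:

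- Different $C_l$ have no common zero when $\mu\ne0$.
- A cubic $C_l$ has a multiple zero only if $(1+\mu+\zeta)^3=27\mu\zeta\cos^2(l\pi/b)$.
- The condition $C_l(1)=0$ is a monic polynomial equation for $\mu$.

At $\omega_j$ and $x=\xi_*$, the matrix $M/x$ equals $\zeta(U-I)+(D-I)$. It is tridiagonal with non-zero off-diagonal entries, so its rank is at least $b-1$. It has the right null vector $\mathbf 1$ and the left null vector $\ell=(\zeta,\dots,\zeta^b)$. Its adjugate is therefore $\kappa\mathbf 1\ell$ with $\kappa\ne0$. Jacobi's formula and $\sum_{k=1}^b\zeta^k=0$ give

$$
\frac{\partial}{\partial\lambda_2}\det(M/x)=\kappa(y-1)\sum_{k=1}^bp_k\zeta^k=\kappa(y-1)(p-1)\sum_{k=1}^s\zeta^k\ne0 .
$$

The last step uses $p\ne1$ and $\zeta^s\ne1$.

By Weierstrass preparation, $\Theta$ is a unit times $(x-\alpha(\omega))^2-\delta(\omega)$ near $(\xi_*,\omega_j)$, with $\delta(\omega_j)=0$. The computation above shows that $\partial\delta/\partial\lambda_2\neq0$ at $\omega_j$. A small loop around $\{\delta=0\}$, based at a nearby point of $\mathcal U_0$, therefore exchanges $\xi_*$ with one zero of $C_j$ and fixes all other zeros. Moving the base point within $\mathcal U_0$ and conjugating by loops in $\mathcal U_0$, we see that $G$ contains the transposition of $\xi_*$ with every zero of $C_j$.

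▸ *Counting.* Join two zeros by an edge if their transposition lies in $G$. Since $G$ is transitive, all components of this graph have the same size.

The set of $j\in\{1,\dots,b-1\}$ with $b\mid js$ has $\gcd(b,s)-1\le b/2-1$ elements and is symmetric under $j\mapsto b-j$. The corresponding $C_j$ thus have at most $3b/4-3/2$ zeros in total. The component of $\xi_*$ contains all other zeros, except possibly the zero $1$ of $\Psi$.

Since $d\ge3b/2-1$, this component contains more than $n/2$ zeros in both cases. So the graph is connected, and its transpositions generate $\mathfrak S_n$. ∎

### 4.3 Properties of the stationary inventory

A large Galois group does not by itself exclude cancellation in a particular probability. To exclude it we study the space

$$
V=\{c\in\mathbb C^b:\ cR(x)\text{ has no pole at }0\}.
$$

This space contains $e$ and is defined by linear equations over $\mathbb K$. It consists of the level-zero values of all solutions of the balance equations of $\hat Z$, summable or not. By (5) and the Smith normal form of $\hat M$ over $\mathbb C[[x]]$, at most $\lfloor b/2\rfloor$ of the defining equations are independent. Hence

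$$
\dim V\ge m+1.\tag{11}
$$

For every $c\in\mathbb C^b$ we have

$$
\nu\gamma_k=\mu(\gamma_{k+1}-c_{k+1})\quad(0\le k<b),\qquad \nu\Sigma_{b-1}=\sum_{k=1}^bA_{kk}\gamma_k.\tag{12}
$$

To prove this, start from $(c-x\,cR)\hat M=\mu c(D-xI)$. For the first identity with $k\ge1$, set $x=1$ and add the first $k$ components. For the second, multiply by $\mathbf 1$, divide by $x-1$, set $x=1$ and use the first. For $c=e$, these identities are flow equations from [OD22, Section 4.2].

Let $\xi$ be a simple zero of $\Phi$. Let $f(\xi)$ be the right null vector of $\hat M(\xi)$ with first entry $1$. It exists and is unique because $\hat M(\xi)$ is singular and tridiagonal with non-zero off-diagonal entries. Then $cR(x)$ has no pole at $\xi$ exactly when

$$
\rho_\xi(c):=c(\xi A+B)f(\xi)=0 .
$$

**Lemma 8.** *Let $Z$ be ergodic, and let $\Phi$ have Galois group $\mathfrak S_d$ over $\mathbb K$. Then $\dim V=m+1$. Every linear form with coefficients in $\mathbb K$ that vanishes at $e$ vanishes on $V$.*

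*Proof.* The forms $\rho_\xi$ of the $m$ inner zeros vanish at $e$. If they all vanish at some $c\in V$, then $cJ=0$, so $c$ is a multiple of $e$ by Theorem 3(a). With (11), this gives $\dim V=m+1$.

The function $F(x,x)$ is not a polynomial, because all its coefficients are positive. So $\rho_\eta(e)\ne0$ for some outer zero $\eta$.

For an inner zero $\xi$, let $\sigma_\xi$ be the automorphism of the splitting field that transposes $\xi$ and $\eta$. Then $\sigma_\xi(e)\in V$. Consider the $m+1$ forms belonging to $\eta$ and to the inner zeros. Only $\rho_\xi$ is non-zero at $\sigma_\xi(e)$, and only $\rho_\eta$ is non-zero at $e$. Thus $e$ and these $m$ conjugates form a basis of $V$. A form over $\mathbb K$ that vanishes at $e$ vanishes at all its conjugates, and hence on $V$. ∎

**Lemma 9.** *Let $b\ge3$ and $0\le k<b$. There is a non-zero polynomial in $\omega$ over $\mathbb Q(p)$ such that $\Sigma_k$ and $\Sigma_b$ are linearly independent on $V$ at all ergodic rates where this polynomial does not vanish.*

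*Proof.* We allow all complex $\omega$ with $\mu\nu\Phi(0)\Phi(1)\ne0$. The bound (11) and the identities (12) remain valid. By (8), $V$ is the left kernel of a matrix whose entries are regular rational functions of $\omega$. By (11), this matrix has rank at most $b-m-1$.

Append the two columns that represent $\Sigma_k$ and $\Sigma_b$. The extended matrix has rank $b-m+1$ exactly when $\dim V=m+1$ and the two forms are independent on $V$. It suffices to find one $\omega$ with this property, since the numerator of a suitable minor is then the required polynomial.

Take $\omega=(0,0,1,1)$. Then $\hat M(x)=D+x(U-2I)$ and $R=(U-I)\hat M^{-1}$. By (7), the zeros of $\Phi$ are the $m$ distinct numbers $\cos^2(j\pi/b)\in(0,1)$ with $1\le j\le m$.

Suppose that $c\in V$ is annihilated by the $m$ forms $\rho_\xi$. Then $cR$ has no poles and vanishes at infinity. Hence $c(U-I)=0$, and $c$ is a multiple of $c^0=(0,\dots,0,1)$. So $\dim V=m+1$. Note that $c^0\in V$, $\Sigma_k(c^0)=0$ and $\Sigma_b(c^0)=1$.

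Next put

$$
\xi=\cos^2\frac\pi b,\qquad h_j=\cos^j\!\Big(\frac\pi b\Big)\sin\frac{j\pi}b,\qquad \ell_j=h_j-h_{j-1}\quad(1\le j\le b).
$$

We have $h_0=h_b=0$ and $h_{j+1}-2\xi h_j+\xi h_{j-1}=0$. These relations say that all partial sums of the vector $\ell\hat M(\xi)$ vanish, so $\ell\hat M(\xi)=0$.

Since $\ell\mathbf 1=0$, there is a $c$ with $c(U-I)=\ell(U-2I)$. For this $c$ we get $cR(x)=\ell/(x-\xi)$. So $c\in V$, and (12) gives

$$
\Sigma_k(c)=-\frac{h_{k+1}}{1-\xi}\ne0\qquad(0\le k\le b-2).
$$

Together with $c^0$, this proves the claim for $k\le b-2$.

For $k=b-1$, take $\omega=(\varepsilon,0,1,1)$ with small $\varepsilon>0$. The rank condition for $k=0$ persists by continuity. By (12), $\Sigma_{b-1}=\varepsilon(\Sigma_b-\Sigma_0)$, so it holds for $k=b-1$ as well. ∎

*Proof of Theorem 5.* We use only two properties of the rates:

1. $\Phi$ and $\Psi$ have Galois groups $\mathfrak S_d$ and $\mathfrak S_{d+1}$ over $\mathbb K$.
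2. If $b\ge3$, the polynomials of Lemma 9 do not vanish.

Both hold for algebraically independent rates. For the first, the Galois group over $\mathbb F(\omega)$ contains the group over $\mathbb C(\omega)$, and Proposition 7 applies.

For integer rates we use Cohen's form of Hilbert's irreducibility theorem [Coh81]. It states that a polynomial over $\mathbb Q[\omega_1,\dots,\omega_r]$ keeps its generic Galois group at all but $O(L^{r-1/2}\log L)$ integer points of height at most $L$. The second property fails at only $O(L^3)$ points.

We also need the following observation. Suppose a polynomial of degree $n\ge5$ has a Galois group containing $\mathfrak A_n$. Perform one step from Definition 1, with degree bound $n-1$. This replaces the group by a normal subgroup whose quotient is solvable or has order at most $(n-1)!$. That subgroup is non-trivial, so it again contains $\mathfrak A_n$. Hence:

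**(I)** Such a polynomial remains irreducible after adjoining finitely many $(n-1)$-expressible numbers.

(a) Suppose that $P(Y\le k)=a\in\mathbb K$. Then $\Sigma_k-a\Sigma_b$ vanishes at $e$, and hence on $V$ by Lemma 8. This contradicts Lemma 9. So $P(Y\le k)\in\mathbb K_\Phi\setminus\mathbb K$.

The field $\mathbb K_\Phi$ is the fixed field of the stabiliser $\mathfrak S_m\times\mathfrak S_b$ of the inner zeros. This is a maximal subgroup of $\mathfrak S_d$, because $1\le m<b$. Therefore $P(Y\le k)$ generates $\mathbb K_\Phi$, which has degree $\binom dm$. The polynomial $\Phi$ is reducible over this field. For $b\ge4$ we have $d\ge5$, so (I) gives the second claim.

(b) Over the splitting field of $\Phi$, the Galois group of $\Psi$ is a normal subgroup of $\mathfrak S_{d+1}$ of index at most $d!$. Since $d+1\ne4$, it contains $\mathfrak A_{d+1}$. The same is then true over $\mathbb K_\Phi$. As $\mathfrak A_{d+1}$ is transitive on the subsets of size $m+1$, the stated degree follows.

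Let $\Psi^+$ be the monic polynomial formed from the outer zeros of $\Psi$. It is irreducible over $\mathbb K_\Phi\mathbb K_\Psi$. Indeed, for $b\ge3$ the Galois group over this field contains $\mathfrak A_b$ acting on the outer zeros. For $b=2$ we have $\mathbb K_\Phi=\mathbb K$, and the group is the stabiliser of one zero in $\mathfrak S_3$.

Let $\mathbb M\subset\mathbb K_\Phi\mathbb K_\Psi$ be the field generated over $\mathbb K$ by all $\pi(z)$. By the proof of Corollary 4, the series $\sum_n\pi(n,0,1)x^n$ is a rational function whose poles are outer zeros of $\Psi$. It has at least one pole, because all its coefficients are positive. These coefficients lie in $\mathbb M$, so its reduced monic denominator is a polynomial over $\mathbb M$. By irreducibility, this denominator is a positive power of $\Psi^+$. Hence $\mathbb K_\Psi\subset\mathbb M$.

Also $\mathbb K_\Phi\subset\mathbb M$. This is trivial for $b=2$. For $b\ge3$ it follows from (a), because $P(Y=0)=\gamma_0(e)\in\mathbb M$. Finally, $\Psi$ is reducible over $\mathbb M$, and $\mathbb M$ is generated by finitely many $\pi(z)$. For $b\ge3$ we have $d+1\ge5$, so (I) gives the last claim.

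(c) By (12), the map $\gamma=(\gamma_0,\dots,\gamma_b)$ is injective. Thus $\gamma(V)$ is a subspace of $\mathbb C^{b+1}$ of dimension $m+1$, defined over $\mathbb K$. By Lemma 8, a form over $\mathbb K$ vanishes at $\gamma(e)$ exactly when it vanishes on $\gamma(V)$. These forms make up a space of dimension $b-m=\lfloor b/2\rfloor+1$. ∎

**Remark 10.** The proof identifies the relations in (c). One is the total flow equation of [OD22], the second identity in (12). The other $\lfloor b/2\rfloor$ say that the vector with entries $e_k=P(Y=k)-\frac\nu\mu P(Y=k-1)$ lies in $V$. Under the assumptions of Theorem 5, no cut argument or other method can produce a further homogeneous linear relation over $\mathbb K$. For $p=1$, in contrast, the product form gives $b$ independent relations.

## 5 The case of base stock level four

We give a concrete instance of the smallest case in which the stock-out probability is not expressible by radicals. Let

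$$
b=4,\quad s=1,\quad p=0,\quad \lambda_1=\lambda_2=\nu=1,\quad \mu=3 .
$$

The system is ergodic because $\lambda_1+\lambda_2<\mu$. Formula (4) gives

$$
\Phi(x)=8x^5-100x^4+456x^3-912x^2+723x-108 .
$$

This polynomial is irreducible modulo $5$. Modulo $7$ it is the product of the irreducible factors $x^2+x+3$ and $x^3+4x^2+x+6$. Its Galois group over $\mathbb Q$ thus contains a $5$-cycle and a transposition, so it is $\mathfrak S_5$. The only inner zero is $\xi\approx0.19131$.

The balance equations at levels $0$ and $1$ give $V=\{(8u-24v,\,u,\,2v,\,v):u,v\in\mathbb C\}$. On this space, (12) gives

$$
67\,\Sigma_0=462u-576v,\qquad 67\,\Sigma_4=1581u-2997v .
$$

The condition $\rho_\xi(e)=0$ determines $r=u/v$, and we obtain

$$
P(Y=0)=\frac{154r-192}{527r-999}\approx0.380,\qquad r=\frac{4\xi^4-44\xi^3+158\xi^2-169\xi+36}{\xi(12-\xi)} .
$$

If $r$ were rational, $\xi$ would satisfy a quartic equation over $\mathbb Q$. So $r$ generates the quintic field $\mathbb Q(\xi)$, and so does $P(Y=0)$. This stock-out probability is therefore not expressible by radicals over $\mathbb Q$.

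Exceptional rates do exist. With the same data but $s=2$, one finds

$$
\Phi(x)=4x^5-58x^4+304x^3-693x^2+618x-99,\qquad \Phi(3)=0 .
$$

The remaining factor is a quartic, so the stock-out probability is then expressible by radicals. Theorem 5 therefore cannot be extended to all ergodic rates.

## 6 Conclusion

The stationary distribution of every ergodic Otten–Daduna system is given by (1), Theorem 3(a) and (9). It is expressible by radicals for all ergodic rates exactly when $p=1$ or $b=2$. For the stock-out probability, the corresponding condition is $p=1$ or $b\le3$. Outside these cases, and for almost all ergodic rates, equations of the degrees that we use are necessary.

These lower bounds concern exact algebraic expressions. They do not restrict numerical computation or representations by series. It remains open to describe the exceptional rates, and to determine the Galois groups when there are several rationing thresholds.
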